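# Uniform Asymptotics for the Reliability of Sparse Random Linear Network Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under sparse Random Linear Network Coding (RLNC), a user recovers $K$ source packets from $n$ coded packets when a random $K\times n$ matrix over $\mathbb F_q$ has full rank. The entries are independent, equal to zero with probability $p$, and otherwise uniform. Let $R$ be the probability of full rank. We give explicit formulas for both $1-R$ and $\log R$ whose relative error tends to zero as $K\to\infty$, uniformly over all field sizes $q$, all $p\in[1/q,1)$ and all $n\ge K$. When the mean row and column weights tend to positive constants, $R$ is exponentially small, and we find its exact exponent. This exponent has a phase transition and does not depend on the field. In the square case it also governs the invertibility of a sparse Bernoulli matrix over the reals and the existence of a perfect matching in a sparse random bipartite graph.

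## I. Introduction

A broadcast service with strict reliability targets cannot rely on retransmission requests from each user. With Random Linear Network Coding (RLNC), the transmitter sends random linear combinations of $K$ source packets, and any $K$ independent combinations are enough to decode. Sparse coefficients make decoding cheaper but less likely to succeed [2]. To choose the sparsity, a designer needs the probability $R$ that a sparse random matrix over $\mathbb F_q$ has full rank.

Brown, Johnson and Tassi [1] sought an expression for $R$ that is accurate for every field size, sparsity level and message length. They proposed a Poisson approximation, supported by simulations but without an error bound. This paper solves their problem in the limit of long messages, with all other parameters free to depend on $K$.

The rigorous bounds used in network coding [2]–[4] can be far apart. The sharper models [1], [5], [6] rest on fitting or on independence assumptions. The exact expression of Chen, Lu and Dong [7] is a sum over all full-rank matrices. Li, Mow and Tsang [8] obtained bounds for large fields from the pattern of zeros.

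In random matrix theory, Balakin [9] and Cooper [10] found the limiting rank distribution of nearly square matrices at densities down to about $(\log K)/K$, for fixed or slowly growing $q$. Lee [11] treats general entry distributions above that density. These limit laws control the additive error, so they do not identify $1-R$ or $R$ when either is small. Over the reals, sharp asymptotics for a small singularity probability are due to Litvak and Tikhomirov [12] and to Jain, Sah and Sawhney [13]. For bounded mean weights, the typical rank [14], [15] and the typical matching number [16], [17] are known. Full rank is then a large deviation, and to our knowledge its exponent has not been determined before.

Our contributions, all for $K\to\infty$, $1/q\le p<1$ and $n\ge K$, are as follows.

- We determine the failure probability $1-R$ and the logarithm $\log R$ up to a factor $1+o(1)$, uniformly in $q$, $p$ and $n$ (Theorem III.3).
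- We find the exact exponent of $R$ when the mean row and column weights tend to positive constants (Theorem III.2). The field plays no role, because the rank is close to the matching number with superexponentially high probability (Lemma III.1).
- We characterize the sparsity levels that are asymptotically as reliable as classic RLNC, and show that the approximation in [1] is not asymptotically exact in general (Section IV).

Section II sets up the model. Section III states the results, Section IV derives their consequences, and Section V concludes. The main proofs are in the appendices.

## II. System Model

A transmitter sends $N$ coded packets, each erased independently with probability $\epsilon$. A user who receives $n$ of them holds a $K\times n$ decoding matrix $\mathbf M$. Its entries are independent, with

$$\mathbb P(M_{ij}=0)=p,\qquad \mathbb P(M_{ij}=v)=\frac{1-p}{q-1}\quad(v\neq0).\tag{1}$$

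We assume $1/q\le p<1$, where $p=1/q$ is classic RLNC. Let $R=R_{K,n}(p)$ be the probability that $\mathbf M$ has rank $K$. We use the notation

$$a=1-p,\quad \beta=-\log p,\quad \kappa=\beta K,\quad \nu=\beta n,\quad d=n-K,\quad \lambda=Kp^n .$$

For $p$ near $1$, $\kappa$ and $\nu$ are essentially the mean column and row weights. The expected number of zero rows is $\lambda$.

Put $\theta=(qp-1)/(q-1)\in[0,p]$. Law (1) arises by declaring each position *active* with probability $1-\theta$, filling the active positions with uniform elements of $\mathbb F_q$, and setting the others to zero. Hence a fixed vector of weight $\ell$ is orthogonal to a random column with probability
$$r_\ell=1/q+(1-1/q)\theta^\ell.$$

A *circuit* is a minimal linearly dependent set of rows, or of columns. A *matching* is a set of nonzero entries in distinct rows and columns. The largest size of a matching is denoted $\operatorname{mat}\mathbf M$, and $\operatorname{rank}\mathbf M\le\operatorname{mat}\mathbf M$. We write $f\sim g$ for $f/g\to1$.

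## III. Performance Analysis

The user delivery probability is

$$R(\epsilon)=\sum_{n=K}^N\binom Nn(1-\epsilon)^n\epsilon^{N-n}R_{K,n}(p).\tag{2}$$

We first record some standard bounds. Let $\xi$ be a random row, let $V\subseteq\mathbb F_q^n$ be a subspace of dimension $i$, and let $|y|$ denote Hamming weight. Fourier inversion and the argument of [3, Theorem 6.3] give

$$\max\{q^{i-n},p^n\}\le\mathbb P(\xi\in V)=\frac1{|V^\perp|}\sum_{y\in V^\perp}\theta^{|y|}\le p^{n-i}.\tag{3}$$

Revealing the rows one at a time yields

$$\prod_{i=d+1}^n(1-p^i)\le R\le\prod_{i=d+1}^n\bigl(1-\max\{q^{-i},p^n\}\bigr).\tag{4}$$

Next, let $H_K(T)$ be the probability that all $K$ rows can be matched when the number of columns is Poisson with mean $T$. A matching makes the increasing events "row $i$ meets some column" occur disjointly. By the van den Berg–Kesten (BK) inequality [18], which passes to the Poisson limit, the probability of disjoint occurrence is at most the product of the individual probabilities. Thus

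$$H_K(T)\le(1-e^{-aT})^K.\tag{5}$$

### A. Proposed Performance Model

The model has two parts. The first accounts for zero rows, for overhead lost to zero columns, and for the failures of a uniform matrix. Its form is suggested by the limit laws in [9], [10].

**Definition III.1.** Let $\eta(m)=\prod_{i>m}(1-q^{-i})$ for $m\ge0$, and $\eta(m)=0$ for $m<0$. With $Z$ Poisson of mean $\lambda$, put

$$\hat R=(1-p^n)^K\,\mathbb E\,\eta(d-Z)=(1-p^n)^K e^{-\lambda}\sum_{j=0}^d\frac{\lambda^j}{j!}\,\eta(d-j).$$

The second part is an exponent. For $x\ge0$ let

$$\rho(x)=\frac{x}{e^x-1},\qquad \gamma(x)=x+\rho(x)=e^x\rho(x),\qquad \sigma(x)=\rho(x)\gamma(x),$$

with $\rho(0)=1$, and let $\omega(x)=1-(1+x)e^{-x}$. The function $\gamma$ increases from $1$, and $\sigma(x)=\bigl(\frac{x/2}{\sinh(x/2)}\bigr)^2$ decreases from $1$. An omitted argument is always $x$.

**Definition III.2.** Given $z>0$, call $x\ge0$ *admissible* if $\gamma(x)\ge z$. With $y=ze^{-x}$ and $\tau=xy/\sigma=(z/\gamma)(1-e^{-x})$, put

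$$\Psi(x)=\kappa\log(1-e^{-y}+\tau e^{-y})+(\gamma-z)\,\omega,\qquad F(\kappa,z)=\min_{x\text{ admissible}}\Psi(x),$$

$$I(\kappa,\nu)=\sup_{z>0}\Bigl\{\nu\log\frac z\nu+\nu-z-F(\kappa,z)\Bigr\}.$$

The first lemma explains why $q$ does not appear in $I$. The second solves the minimization.

**Lemma III.1.** For $2\le K\le n$, every $q$ and every $s\ge1$,

$$\mathbb P(\operatorname{mat}\mathbf M-\operatorname{rank}\mathbf M\ge s)\le(1+na/p)^K(K+1)^{2\sqrt K}K^{-s/2}.$$

**Lemma III.2.** Fix $\kappa,z>0$, and let $x_0$ be the least admissible $x$. The function $\chi(x)=x+\sigma(x)/\rho(ze^{-x})$ is strictly increasing on $[x_0,\infty)$.

- *Phase I.* If $\kappa\le\chi(x_0)$, then $F(\kappa,z)=\kappa\log(1-e^{-z})$.
- *Phase II.* Otherwise $F(\kappa,z)=\Psi(x_*)$, where $x_*>x_0$ solves $\chi(x_*)=\kappa$.

*Proofs:* See Appendix B. ∎

In the next two theorems $K\to\infty$, while $q$, $p\in[1/q,1)$ and $n\ge K$ may depend on $K$.

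**Theorem III.1.** If $\nu\to\infty$ or $\kappa\to0$, then $\log R\sim\log\hat R$.

*Proof:* See Appendix A. ∎

**Theorem III.2.** If $\beta K\to\kappa_1>0$ and $\beta n\to\nu_1<\infty$, then $-\beta\log R\to I(\kappa_1,\nu_1)\in(0,\infty)$. The same limit holds with $R$ replaced by $\mathbb P(\operatorname{mat}\mathbf M=K)$.

*Proof:* See Appendix B. ∎

Together they give the main result.

**Theorem III.3.** As $K\to\infty$, uniformly over all prime powers $q$, all $p\in[1/q,1)$ and all $n\ge K$,

$$1-R\sim1-\hat R\qquad\text{and}\qquad-\log R\sim\begin{cases}-\log\hat R,&\lambda\le\sqrt K,\\ I(\kappa,\nu)/\beta,&\lambda>\sqrt K.\end{cases}$$

*Proof:* It suffices to consider sequences along which $\kappa$ and $\nu$ converge in $[0,\infty]$ and $\lambda$ stays on one side of $\sqrt K$. One of the two preceding theorems then applies. Under Theorem III.1, $\log R\sim\log\hat R$ implies $1-R\sim1-\hat R$. Under Theorem III.2, both $R$ and $\hat R$ tend to zero, and $\lambda>\sqrt K$. Only the last case of the display remains.

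Let $\psi(u)=1-u+u\log u$ for $u\le1$, and $\psi(u)=0$ for $u>1$. Since $\eta(m)>1/4$ for $m\ge0$, the Poisson tail estimate gives, for $\lambda\to\infty$,

$$-\log\hat R=-K\log(1-p^n)+\lambda\psi(d/\lambda)+o(\lambda).\tag{6}$$

After multiplication by $\beta$, the main terms depend only on $(\kappa,\nu)$. So under either theorem, two sequences with $\lambda\to\infty$ and the same values of $(\kappa,\nu)$ have asymptotically equivalent $\beta\log R$.

Now replace each $(K,n,p)$ by $(mK,mn,p^{1/m})$, which preserves $(\kappa,\nu)$. By Theorem III.2, we can let $m$ grow so fast that $-\beta\log R\sim I(\kappa,\nu)$ for the new sequence. The same therefore holds for the original one. ∎

## IV. Analytical Results

### A. Delivery Probability and Choice of Sparsity

Let $\hat R(\epsilon)$ be (2) with $\hat R$ in place of $R_{K,n}(p)$.

**Corollary IV.1.** Let $K\to\infty$ and $1/q\le p<1$.

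1. Uniformly in $q$, $p$, $N$ and $\epsilon$, we have $1-R(\epsilon)\sim1-\hat R(\epsilon)$.
2. For $n\ge K$, we have $1-R_{K,n}(p)\sim1-R_{K,n}(1/q)$ if and only if $Kp^nq^{d+1}\to0$.

*Proof:* The first claim holds because Theorem III.3 is uniform in $n$. For the second, $1-R_{K,n}(1/q)\sim1-\eta(d)=\Theta(q^{-d-1})$. Also $(1-2\lambda)\eta(d)\le\hat R\le e^{-\lambda}\eta(d)$, so $\eta(d)-\hat R=\Theta(\min\{\lambda,1\})$. ∎

### B. The Exponent at Zero Overhead

**Corollary IV.2.** Let $n=K\to\infty$ and $1-p\sim c/K$, with $c>0$ fixed. For any choice of fields,

$$-\frac1K\log R\to\begin{cases}1-\log c,&c\le1,\\[2pt] 2\log\dfrac{\gamma(x)}{c}+\dfrac{\sigma(x)+x\rho(x)}{c},&c>1,\end{cases}$$

where $x>0$ solves $x+\sigma(x)=c$. The same exponent holds for the real invertibility of a $K\times K$ Bernoulli$(c/K)$ matrix, and for the existence of a perfect matching in the corresponding bipartite graph.

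*Proof:* The value of $I(c,c)$ is computed at the end of Appendix B. The real rank of a $0/1$ matrix lies between its rank over $\mathbb F_2$ and its matching number, so Theorem III.2 gives the remaining claims. ∎

Just above $c=1$, the exponent exceeds $1-\log c$ by $(c-1)^3/6+O((c-1)^4)$. The transition is therefore of third order. At $c=2$ the exponent is about $0.363$, whereas (4) only places it between about $0.145$ and $0.752$.

### C. Comparison with the Stein–Chen Approximation

Take $n=K$ and $p=1/q$, with $q$ fixed. By induction, the recursively defined quantities of [1] satisfy
$$q^{-K}(1-2^{\ell-1}q^{-K})\le\tilde\pi_\ell\le q^{-K}.$$
The Poisson parameter in [1] therefore tends to $1$ for $q=2$ and to $0$ for $q\ge3$. The predicted values of $R$ tend to $e^{-1}$ and $1$, respectively. The true limit is $\eta(0)$, which is about $0.289$ for $q=2$ and $0.560$ for $q=3$. Counting circuits, the idea behind [1], remains effective for short circuits, and we use it in Lemma A.1.

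## V. Conclusion

For long messages, we have determined the failure probability of sparse RLNC and the logarithm of its success probability with vanishing relative error. The estimates are uniform in the field size, the overhead and the sparsity $p\in[1/q,1)$. We have not given an explicit rate of convergence. When $R\to0$, we determine $\log R$ but not $R$ itself up to a factor $1+o(1)$.

## Appendix A: Proof of Theorem III.1

We pass to subsequences freely. Let $\delta$ be the absolute constant of Lemma A.1 below, and put $\alpha=\delta/20$. There are three cases.

### Case 1: $\kappa\to0$ and $\nu$ is bounded

Here $\lambda\to\infty$, and we may assume that $\nu\to0$ or $n/K\to\infty$. Concavity gives $1-p^i\ge(i/n)(1-p^n)$ for $i\le n$. Hence (4) yields
$$\log R=K\log(1-e^{-\nu})+O(K^2/n),$$
and the error is negligible in both situations. The term $\lambda\psi(d/\lambda)$ in (6) is also negligible, since it is at most $K$ and vanishes for $d\ge K$.

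### Case 2: $\lambda\le K^{-\alpha}$

With $\zeta=\alpha/(3+3\alpha)$ we have $\lambda\le e^{-3\zeta\nu}$. Put

$$u=\frac{q^{-d}}{q-1},\qquad f=1-\eta(d)+(1+\mathbb 1_{d=0})\lambda .$$

Then $u/2\le1-\eta(d)\le u$, and $1-\eta(d)\sim u$ if $u\to0$. Expanding Definition III.1 gives $\hat R=\eta(d)(1-\lambda-\lambda q^{-d})+O(\lambda^2)$, so $1-\hat R\sim f$. Since $f$ is bounded away from $1$, it suffices to prove $1-R\sim f$.

**Lower bound on $1-R$.** In the upper bound (4), use $q^{-i}$ in the first $\lceil\sqrt K\rceil$ factors and $p^n$ in the rest. This gives $1-R\ge(1-o(1))(1-\eta(d)+\lambda)$, which is enough unless $d=0$ and $q\to\infty$.

In that case, consider the matrix formed by the first $K-1$ rows. Let $G_r$ and $G_c$ be the events that it has a zero row and a zero column, respectively. Then
$$\mathbb P(G_r)\sim\lambda,\qquad \mathbb P(G_c)\sim\lambda/p\to0,\qquad \mathbb P(G_r\cap G_c)\le K^2p^{2K-2}=o(\lambda).$$
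The conditional probability of failure is $1$ on $G_r$ and at least $p$ on $G_c$. By (3), it is at least $1/q$ elsewhere. Thus $1-R\ge(1-o(1))(2\lambda+1/q)$.

**Preparation for the upper bound.** If $\theta=0$, then $1-R\le1-\eta(d)$, so assume $\theta>0$. Introduce an effective field size $Q$ by

$$Q=\min\{q,e^{\sqrt\nu+\nu/\sqrt n}\},\qquad \bar r_\ell=\frac1Q+\Bigl(1-\frac1Q\Bigr)\theta^\ell,$$

and define $h\in(0,1)$ by $\bar r_1=Q^{-h}$. If $Q=q$, then $\bar r_1=p$. If $Q<q$, then $p\le\bar r_1\le p+2a/Q$ and $na/p\le\nu e^{\nu/n}=o(Q)$. In both cases

$$\bar r_1^{\,n}\sim p^n,\qquad\log Q=o(\nu),\qquad hn\to\infty .$$

Moreover, $h\le n^{-1/2}$ when $Q<q$.

The function $\phi(\ell)=\log(Q\bar r_\ell)=\log(1+(Q-1)\theta^\ell)$ is decreasing. It is log-concave, because $t\mapsto\log(1+e^t)$ is. Since $\phi(0)=\log Q$ and $\phi(1)=(1-h)\log Q$, we obtain

$$\bar r_\ell^{\,n}\le Q^{-n(1-e^{-h\ell})}.\tag{7}$$

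Suppose that $h\to0$. Then $\lambda\ge Q^{-o(n)}$, so $n$ terms of size $Q^{-\Omega(n)}$ sum to $o(\lambda)$. For a small constant $c_0>0$, we claim that

$$\sum_{2\le\ell\le c_0n}\binom{2K}{\ell}Q^\ell\bar r_\ell^{\,n}=o(\lambda),\qquad\bar r_\ell^{\,n}\le Q^{-n+o(n)}\quad(\ell>c_0n).\tag{8}$$

By (7), a term with $h\ell\le\zeta$ is at most $(2\lambda Qe^{\zeta\nu})^\ell$. These terms sum to $O(\lambda^2Q^2e^{2\zeta\nu})=o(\lambda)$. The other terms are $Q^{-\Omega(n)}$ if $c_0$ is small. The second claim follows from (7) and $hn\to\infty$.

**Upper bound when $Q<q$.** Condition on the active positions. For a set $S$ of rows or columns, let $\partial S$ be its neighbourhood in the bipartite graph of active positions.

Failure produces a row circuit $S$, and $|\partial S|\ge|S|-1$. Let $B$ be the set of columns outside $\partial S$, so that $|S|+|B|\le n+1$. At least one of the following holds:

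1. $B$ is empty;
2. $|S|\le(n+1)/2$;
3. $n<2K$ and $1\le|B|\le(n+1)/2$.

A vector with support $S$ lies in the left kernel with conditional probability $q^{-|\partial S|}$. Count such vectors up to scalars. The first alternative has probability at most $u$. A given $S$ has probability at most $q^{|S|-|\partial S|}/(q-1)$. A given $B$ has probability at most $q^{|B|-|\partial B|-d}/(q-1)$, because the vector must vanish on $\partial B$.

For every integer $k$ we have $\min\{1,q^k/(q-1)\}\le Q^k/(Q-1)$. Apply this to each $S$ and each $B$, and average over the active positions:

$$1-R\le u+\frac1{Q-1}\sum_{1\le\ell\le\frac{n+1}2}\left[\binom K\ell+\mathbb 1_{n<2K}\binom n\ell(Q\bar r_\ell)^{-d}\right]Q^\ell\bar r_\ell^{\,n}.$$

Here $Q\to\infty$, $Q\bar r_1\to\infty$ and $Q\bar r_\ell\ge1$. The term $\ell=1$ is asymptotic to $(1+\mathbb 1_{d=0})\lambda$. By (8), the terms $2\le\ell\le c_0n$ sum to $o(\lambda)$, and each later term is at most $2^{n+1}Q^{-n/2+o(n)}=Q^{-\Omega(n)}$. Hence $1-R\le(1+o(1))f$.

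**Upper bound when $Q=q$.** Let $b_\ell=\mathbb P(\mathrm{Bin}(K,1-1/q)=\ell)$. The expected number of left kernel vectors of weight $\ell$ is

$$t_\ell=\binom K\ell(q-1)^\ell r_\ell^n=q^{-d}b_\ell e^{n\phi(\ell)},\qquad t_1=(q-1)\lambda .$$

Using (3) row by row, we can couple $\mathbf M$ with a uniform matrix $\mathbf U$ so that $\operatorname{rank}\mathbf M\le\operatorname{rank}\mathbf U$. If only $\mathbf U$ has full rank, the sizes of their left kernels differ by at least $q-1$. Therefore

$$1-R\le1-\eta(d)+\frac1{q-1}\Bigl(\sum_{\ell\ge1}t_\ell-(1-q^{-K})q^{-d}\Bigr).$$

It remains to prove

$$\sum_{\ell\ge2}t_\ell\le(1+o(1))q^{-d}+o(\lambda).\tag{9}$$

First let $h\to0$. By (8), only $\ell>c_0n$ matters, and there $t_\ell\le b_\ell q^{-d+o(n)}$. This is $q^{-\Omega(n)}$ if $d\ge\zeta n$, so assume $d<\zeta n$. It is also $q^{-\Omega(n)}$ if $\ell\le(1-\zeta)(1-1/q)K$: use the Chernoff bound for bounded $q$, and $b_\ell\le2^Kq^{-\zeta K}$ for large $q$. For the remaining $\ell$, the AM–GM inequality $\theta^{1-1/q}\le p$ gives
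$$n\phi(\ell)\le nq\theta^\ell\le2\lambda qe^{2\zeta\nu}\to0.$$
This proves (9).

Now let $h$ be bounded away from zero. By log-concavity, $v=\phi(\ell)/\phi(1)\le\phi(\ell-1)/\log q$, and $v\le1$. Since $e^{n\phi(\ell)}=(q^dp^n)^vq^{Kv}$, we get

$$t_\ell\le\max\{q^{-d},p^n\}\,b_\ell e^{K\phi(\ell-1)}.$$

For $2\le\ell\le c_1K$, with $c_1$ a small constant, $b_\ell e^{K\phi(\ell-1)}\le\binom K\ell q^{\ell-hK}=q^{-\Omega(K)}$. For larger $\ell$, $K\phi(\ell-1)\le Kq^{1-h(\ell-1)}\to0$. As $p^n=o(\lambda)$, (9) follows.

### Case 3: $\nu\to\infty$ and $\lambda>K^{-\alpha}$

In a $k\times n$ matrix, call a row circuit *short* if its size is at most $\delta n$, and a column circuit short if its size is at most $\delta k$. Other circuits are *long*. Every kernel vector is a combination of the kernel vectors of circuits contained in its support.

**Lemma A.1.** There is an absolute constant $\delta\in(0,0.1)$ such that the following holds for a $k\times n$ matrix with law (1), when $\nu=\beta n\to\infty$ and $\nu=O(\log n)$.

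(a) If $k\le2n$, the expected number of short row circuits other than zero rows is eventually at most $ke^{-3\nu/2}$.

(b) Let $n/2\le k\le n$, and let $Y$ be the number of short column circuits. With probability $1-O(e^{-\delta\nu/2})$, either there is no long row circuit, or the right kernel has dimension less than $Y+\nu$.

(c) If $k\le n-g$ for an integer $g\in[2\nu,ne^{-\nu/2}]$, a long row circuit exists with probability $O(ne^{-\nu}/g+e^{-\delta\nu/2})$.

*Proof:* (a) Restricted to a circuit of $\ell\ge2$ rows, some $\ell-1$ columns are independent. Each of them has at least two nonzero entries, and together they determine the kernel vector up to a scalar. So the expected number of such circuits is at most

$$\binom k\ell\binom n{\ell-1}\min\{1,(a\ell)^2\}^{\ell-1}r_\ell^{\,n-\ell+1}.$$

If $\beta\ell\le0.1$, then $r_\ell\le1-\ell ap^{\ell-1}\le e^{-0.9\beta\ell}$. The expression is then at most $k(C\nu^2)^{\ell-1}e^{-0.8\nu\ell}$, with $C$ absolute. If $\beta\ell>0.1$, then $r_\ell\le e^{-0.08}$ by monotonicity. The expression is then $e^{-\Omega(n)}$ for $\ell\le\delta n$, provided $\delta$ is small. Summing over $\ell$ proves (a).

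(b) Let $W$ be the right kernel, and let $\pi(W)$ be the probability that an independent row is orthogonal to $W$. The vectors of $W$ of weight at most $\delta k$ lie in a subspace of dimension at most $Y$. If $\dim W\ge Y+\nu$, then (3) gives
$$\pi(W)\le\pi_0:=2^{-\nu}+e^{-\delta\nu/2}.$$
A row in a circuit is spanned by the other rows, and $W$ is then also the kernel of those rows. Conditioning on them shows that
$$\mathbb P(\text{row }i\text{ is in a circuit},\ \pi(W)\le\pi_0)\le\pi_0.$$
By Markov's inequality, a long row circuit and $\pi(W)\le\pi_0$ occur together with probability at most $\pi_0/\delta$.

(c) Adding rows preserves row circuits, so take $k=n-g$. Then $\beta g\to0$, and (a) applied to the transpose gives $\mathbb EY=O(ne^{-\nu})$. Since $\dim W\ge g$, the second alternative in (b) forces $Y>g/2$. Markov's inequality finishes the proof. ∎

**The window $K^{-\alpha}\le\lambda\le K^\alpha$.** Generate independent rows, and let $\mathbf M^+$ consist of the first $K$ nonzero ones. Then $R=(1-p^n)^K\,\mathbb P(\operatorname{rank}\mathbf M^+=K)$. Put $L=\lceil K^{4\alpha}\rceil$, and let $Z^+$ count the zero columns of $\mathbf M^+$. We show that

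$$\mathbb P(\operatorname{rank}\mathbf M^+=K)=\mathbb E\,\eta(d-Z)+O(K^{-2\alpha}),\tag{10}$$

and, if $d\le2L$, that

$$\mathbb P(\operatorname{rank}\mathbf M^+=K,\ Z^+=d)=\mathbb P(Z=d)\,\eta(0)+O(K^{-2\alpha}).\tag{11}$$

Call an event *likely* if it fails with probability $O(K^{-2\alpha})$. It is likely that fewer than $L$ of the first $K+L$ rows are zero.

If $d>2L$, apply Lemma A.1(a) and (c) to these rows, with $g=\min\{d-L,\lfloor ne^{-\nu/2}\rfloor\}$. It is likely that their only circuits are zero rows. Both sides of (10) are then $1-O(K^{-2\alpha})$.

If $d\le2L$, let $\mathbf M_0$ consist of the first $K-L$ rows. Suppose it has $i$ zero rows and $Z_0$ zero columns. The law $\mathrm{Bin}(n,p^{K-L})$ of $Z_0$ is within $O(K^{-2\alpha})$ of that of $Z$ in total variation. By Lemma A.1, with $g=L$, and a union bound, the following are likely:

- $i<L$, and the nonzero rows of $\mathbf M_0$ are independent;
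- the only short column circuits of $\mathbf M_0$ are its zero columns;
- the next $2L$ rows are nonzero and vanish on those columns.

On these events, $\mathbf M^+$ is completed by the next $L+i$ rows, and $Z^+=Z_0$.

Condition on an $\mathbf M_0$ with the first two properties, and delete its zero columns from all rows. Its right kernel now has dimension $d-Z_0+L+i$, and every nonzero kernel vector has weight greater than $\delta(K-L)$. By (3), when the current kernel has dimension $m$, a new row is dependent with probability $q^{-m}+O(p^{\delta(K-L)})$. So all the next $L+i$ rows raise the rank with probability
$$\eta(d-Z_0)+O(2^{-L}+Lp^{\delta(K-L)})=\eta(d-Z_0)+O(K^{-2\alpha}).$$
This proves (10) and (11).

If $\lambda$ is bounded, (10) gives $R=\hat R+o(\lambda)$. Since $\hat R=\Omega(1)$ and $1-\hat R=\Omega(\lambda)$, the theorem follows in this situation.

**Reduction when $\lambda\to\infty$.** By (6), we must show that $-\log R=\lambda+\lambda\psi(d/\lambda)+o(\lambda)$. We deduce this from two estimates, valid whenever $\lambda,\nu\to\infty$:

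$$R\ge e^{-(1+o(1))\lambda}\quad\text{if }d>ne^{-\nu/2},\qquad R\ge e^{-(2+o(1))\lambda}\quad\text{if }d=0.\tag{12}$$

If $d>ne^{-\nu/2}$, then $\psi(d/\lambda)=0$ and $R\le e^{-\lambda}$, so the first estimate suffices.

Otherwise $Kp^K\sim np^K\sim\lambda$. Let $R^*_m$ be the full-rank probability for $m$ columns conditioned to be nonzero. It increases with $m$. With
$$P_d=\mathbb P(\mathrm{Bin}(n,p^K)\le d)=e^{-\lambda\psi(d/\lambda)+o(\lambda)},$$
we have $P_dR^*_K\le R\le P_dR^*_n$. The second estimate in (12) gives
$$R_K^*=R_{K,K}/(1-p^K)^K\ge e^{-(1+o(1))\lambda}.$$
For the other direction, use (5) with $T=n/(1-p^K)$. The number of nonzero columns is Poisson with mean $n$, and $aT\le\nu+o(1)$. Hence $R_n^*\le3H_K(T)\le e^{-(1-o(1))\lambda}$, as required.

**Proof of (12) for $\lambda\le K^\alpha$.** The first estimate follows from (10). For the second, apply (11) to a $K\times(K+j)$ matrix with $j=\lfloor\lambda\rfloor$. Its expected number of zero rows is $\lambda-o(1)$. Deleting its zero columns gives

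$$\binom{K+j}jp^{Kj}R_{K,K}\ge(1-p^{K+j})^K\,\Omega(\lambda^{-1/2}).$$

The coefficient on the left is at most $\exp((K+j)p^K)=e^{(1+o(1))\lambda}$, and the estimate follows.

**Proof of (12) for $\lambda>K^\alpha$.** Put $s=\lceil\lambda/\nu^2\rceil$, $j=\lfloor\lambda\rfloor-s$ and $K'=K+j+4s$. Consider a $K'\times n$ matrix for the first estimate, and a $K'\times K'$ matrix for the second.

The number of zero rows has mean $\lambda+o(s)$ and standard deviation $o(s)$. So, with probability $1-o(1)$, it lies in $[j,j+2s]$, and by Lemma A.1(a) there are at most $s$ other short row circuits. In the square case the same holds for columns.

Apply Lemma A.1(c) with $g=\lfloor ne^{-\nu/2}/2\rfloor$ in the first case, and Lemma A.1(b) in the second. With probability $1-o(1)$, the rank is at least $K'-j-4s=K$. A union bound over the $j$ zero rows (and columns) and a full-rank submatrix of the remainder gives, respectively,

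$$\tfrac12\le\binom{K'}jp^{jn}\binom{K+4s}{4s}R_{K,n},\qquad\tfrac12\le\left[\binom{K'}jp^{jK}\binom{K+4s}{4s}\right]^2R_{K,K}.$$

In each bound the first two factors have product at most $e^{(1+o(1))\lambda}$. The third is $e^{O(s\nu)}=e^{o(\lambda)}$. This proves (12) and Theorem III.1. ∎

## Appendix B: The Exponent

### Proof of Lemma III.1

We group kernel vectors by type, a device used for random regular graphs in [22]. Let $\mathbf A$ be a $k\times k$ matrix with law (1), where $k\le K$. For $r\ge1$,

$$\mathbb E\,q^{\,r\dim\ker(\mathbf A-\mathbf I)}=\sum_{\mathbf X\in\mathbb F_q^{r\times k}}\mathbb P(\mathbf{XA}=\mathbf X).$$

Permuting the columns of $\mathbf X$, or multiplying them by nonzero scalars, does not change the law of $\mathbf{XA}$. The sum over one orbit of these operations is thus the probability that a single random matrix lies in that orbit. It is at most $1$.

An orbit is determined by the number of nonzero columns on each line through the origin. There are therefore at most $(K+1)^{2q^{r-1}}$ orbits. Take the least $r$ with $q^r\ge\sqrt K$. Markov's inequality gives

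$$\mathbb P(\dim\ker(\mathbf A-\mathbf I)\ge s)\le(K+1)^{2\sqrt K}K^{-s/2}.$$

If $\operatorname{mat}\mathbf M-\operatorname{rank}\mathbf M\ge s$, the square submatrix on a maximum matching has nullity at least $s$. There are at most $\binom Kkn^k$ possible matchings of size $k$, each present with probability $a^k$. Given that one is present, reorder and scale its columns so that the matched entries lie on the diagonal and equal $-1$. The submatrix then has the law of $\mathbf A-\mathbf I$ conditioned on $\mathbf A$ having zero diagonal, an event of probability $p^k$. Summing $\binom Kk(na/p)^k$ over $k$ proves the lemma. ∎

### Proof of Lemma III.2

Differentiation gives
$$(x\rho)'=2\rho-\sigma,\qquad \tau'/\tau=(2\rho-1)/x,\qquad \sigma'/\sigma=2(1-\rho)/x-1.$$
Since $\gamma\omega=x-x\rho$ and $y'=-y$, it follows that

$$\Psi'(x)=\bigl[(1-\rho)^2+x(\rho-y)\bigr]\bigl(1-\kappa/\chi(x)\bigr).$$

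Admissibility means $y\le\rho\le1$, so the first factor is positive for $x>0$.

Write $g(y)=(e^y-1)/y$. On $[0,1]$ we have $g(y)\le1+y$ and $g'(y)\le1$. The inequality $\sigma=\rho^2+x\rho\le1$ is equivalent to $-\sigma'/\sigma\le(1-\rho)/(1+\rho)$. Therefore, for admissible $x>0$,

$$\chi'=1+\sigma'g(y)-\sigma yg'(y)\ge1-\sigma(1-\rho)-\sigma\rho=1-\sigma>0.$$

Finally, either $x_0=0$ or $\gamma(x_0)=z$. In both cases, substitution gives $\Psi(x_0)=\kappa\log(1-e^{-z})$. ∎

For later use, note that $\gamma e^{-\gamma}=\rho e^{-\rho}$. For $z>1$ this gives $\chi(x_0)=\rho(x_0)(e^z-1)$.

### The Poisson Model

In the rest of this appendix $\beta\to0$, and $\kappa,\nu$ denote constants. The *exponent* of a probability $P$ means the limit of $\beta\log P$, along a subsequence if necessary.

We use the following known result on the typical matching number. It is the Poisson case of the bipartite formula in [17], and agrees with the rank formula in [14, Theorem 1.1].

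**Matching formula.** Suppose there are $K'$ rows and $n'$ columns, with $\beta K'\to\kappa'>0$ and $\beta n'\to\nu'>0$. Then $\Delta=K'-\operatorname{mat}\mathbf M$ satisfies

$$\beta\,\mathbb E\Delta\to\max_{X\ge0}\Phi(X),\qquad\Phi(X)=\kappa'\exp(-\nu'e^{-X})-\nu'\omega(X).\tag{13}$$

One column changes $\Delta$ by at most one, so (13) also holds for a Poisson number of columns.

**Lemma B.1.** If $\beta K\to\kappa>0$ and $\beta T\to z>0$, then $\beta\log H_K(T)\to F(\kappa,z)$.

*Proof:* We use peeling, as in [16], [19]. Start with the set $U$ of all rows. A row of $U$ is *released* if some column meets $U$ in that row alone. While $U$ has a released row, remove the first one. We say that *level $k$ is reached* if $|U|=k$ at some stage, and let $J_k$ be the number of unreleased rows at that stage.

Reveal a column only when it has at most one entry in $U$. By induction, at level $k$ the unrevealed columns, restricted to $U$, form a Poisson process independent of the past. Each support $A\subseteq U$ with $|A|\ge2$ has intensity $Ta^{|A|}p^{k-|A|}$.

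Initially, each row has a Poisson number of releasing columns with mean $Tap^{K-1}$. A removal at level $k$ independently gives each other row a further Poisson number with mean $Ta^2p^{k-2}$. Hence, until the process stops, $(J_k)$ has the law of

$$J_k=\#\{i\le K:E_i>w_k\},\qquad w_k=Tap^{k-1},$$

where the $E_i$ are independent standard exponential variables. We use this formula to define $J_k$ at all levels. Level $k$ is reached if and only if $J_i<i$ for all $k<i\le K$.

Let $V_T(k,j)$ be the probability that the unrevealed columns at level $k$ can match $j$ given rows of $U$. Removed and released rows can be matched to their releasing columns, while unreleased rows meet only unrevealed columns. So for any level $k_*$,

$$H_K(T)=\sum_{(k,j)}\mathbb P(k\text{ is reached},\,J_k=j)\,V_T(k,j),\tag{14}$$

where the sum is over the pairs with $k=k_*\ge j$ or $k=j>k_*$.

**Step 1: upper bound.** In Phase I, (5) suffices.

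For Phase II, let $\beta k\to x>0$. The number of unrevealed columns has mean $T\omega_k$, where $\omega_k\to\omega(x)$. For $T'\ge T$, a configuration of $m$ columns has likelihood ratio $(T/T')^me^{(T'-T)\omega_k}$ between the intensities $T$ and $T'$. Applying the BK inequality at intensity $T'$ gives

$$\mathbb P_T\bigl(j\text{ given rows can be matched, at least }m\text{ columns}\bigr)\le\Bigl(\frac T{T'}\Bigr)^me^{(T'-T)\omega_k}\bigl(1-e^{-aT'(1-p^{k-1})}\bigr)^j.\tag{15}$$

If $x$ is admissible, take $m=j$ and $\beta T'\to\gamma$. Since $\gamma(1-e^{-x})=x$, we obtain

$$\beta\log V_T(k,j)\le\beta j\log\tau+(\gamma-z)\omega+o(1).\tag{16}$$

The variable $J_k$ is binomial, and $w_k\to y$. So a term of (14) with $(\beta k,\beta j)\to(x,v)$ has exponent at most

$$\Gamma(x,v)=v\log\frac{\kappa\tau e^{-y}}{v}+(\kappa-v)\log\frac{\kappa(1-e^{-y})}{\kappa-v}+(\gamma-z)\omega .$$

Suppose $x_*>0$ is admissible and $\chi(x_*)=\kappa$. This covers Phase II, and also the phase boundary for $z>1$. Choose $\beta k_*\to x_*$. The strictly concave function $\Gamma(x_*,\cdot)$ has its maximum at $v=x_*$, where it equals $\Psi(x_*)=F$. With $b(x)=(\kappa-x)\rho(ze^{-x})$, differentiation gives

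$$\frac{d}{dx}\Gamma(x,x)=(\log b-b)-(\log\sigma-\sigma).$$

For $x_*<x<\kappa$ we have $\chi(x)>\kappa$, that is, $b<\sigma\le1$. The derivative is therefore negative.

Thus the exponent of $H_K(T)$ is at most $F$. Moreover, terms with $(\beta k,\beta j)$ bounded away from $(x_*,x_*)$ have a strictly smaller exponent.

**Step 2: reaching a level.** Suppose $\beta k\to x\in[0,\kappa)$ and $b(t)\le1$ on $[x,\kappa]$. We claim that, for $j\le k$,

$$\mathbb P(k\text{ is reached}\mid J_k=j)=e^{-o(K)}.\tag{17}$$

The hypothesis says that $(\kappa-t)/(1-\exp(-ze^{-t}))$ is nonincreasing on $[x,\kappa]$. Given $J_k=j$, at least $m=K-k$ rows have $E_i\le w_k$. Select $m$ of them by index. Their release times are independent, and each is released within $l$ removals with probability

$$\frac{1-e^{-w_{K-l}}}{1-e^{-w_k}}\ge(1-o(1))\frac{l+1}m,\qquad0\le l<m .$$

This inequality is uniform in $l$, since its left side is at least $l/m-o(1)$ and is bounded away from zero.

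Level $k$ is reached if, for each $l<m$, at least $l+1$ of these rows are released within $l$ removals. For release times uniform on $\{0,\dots,m-1\}$, this is the parking function condition, which has probability $(m+1)^{m-1}/m^m\ge1/m$ [21]. By stochastic domination, our probability is at least $(1-o(1))^m/m$. This proves (17).

In Phase I with $z\le1$, we have $x_0=0$ and $b\le\sigma\le1$ on $[0,\kappa]$. Taking $k=j=0$ gives $H_K(T)\ge(1-e^{-z})^Ke^{-o(K)}$, which settles this case.

**Step 3: Phase I with $z>1$ and $\kappa<\chi(x_0)$.** We find the rare matrix inside a larger typical one. Put

$$X_0=\frac\kappa{e^z-1}<\rho(x_0),\qquad\kappa'=X_0e^z=\kappa+X_0,\qquad\nu'=ze^{X_0}.$$

Then $X_0<1$ and $X_0z<1$. Also $X_0e^{-X_0}<ze^{-z}$, so $\kappa'<\nu'$.

We first show that $X_0$ is the unique maximizer in (13). Write $Y=\nu'e^{-X}$, so that $\Phi'(X)=Y(\kappa'e^{-Y}-X)$. A critical point has $X=\kappa'e^{-Y}$ and value $X+Y+XY-\nu'$. A maximizer is a critical point with $XY\le1$.

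If $\kappa'$ is replaced by $\nu'$, exchanging $X$ and $Y$ preserves critical points and their values. Some maximizer then has $X\le1$. Lowering the parameter back to $\kappa'$ subtracts a strictly increasing function from $\Phi$, so every maximizer of $\Phi$ has $X\le1$.

All maximizers therefore lie in the interval $\{0<X\le1:\nu'Xe^{-X}\le1\}$ and solve $\log X+\nu'e^{-X}=\log\kappa'$. The left side is strictly increasing on that interval, and $X_0$ is a solution there. This proves uniqueness.

Now take $K'$ rows and a Poisson number of columns with mean $T'$, where $\beta K'\to\kappa'$ and $\beta T'\to\nu'$. Let $D$ be the set of rows missed by some maximum matching. Deleting a row lowers $\Delta$ exactly when the row is in $D$. Adding a column lowers $\Delta$ exactly when the column meets $D$. Hence

$$\mathbb E\Delta(K')-\mathbb E\Delta(K'-1)=\frac{\mathbb E|D|}{K'},\qquad\frac{\partial\,\mathbb E\Delta}{\partial T'}=\mathbb E\,p^{|D|}-1 .$$

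The set $D$ grows when rows are added and shrinks when columns are added, so $\mathbb E\Delta$ is convex in each variable. As the maximizer is unique, the limit in (13) has partial derivatives $X_0/\kappa'$ and $e^{-X_0}-1$. Convexity then gives
$$\mathbb E\,\beta|D|\to X_0,\qquad \mathbb E\,e^{-\beta|D|}\to e^{-X_0}.$$
Since $e^{-t}$ is strictly convex, $\beta|D|\to X_0$ in probability. We can therefore choose $m$ with $\beta m\to X_0$ and $\mathbb P(|D|=m)=e^{-o(K)}$.

By the Dulmage–Mendelsohn decomposition [20], every maximum matching matches all columns that meet $D$ into $D$. Consequently no column has exactly one entry in $D$, and the columns avoiding $D$ can match all the other rows. For a fixed set of $m$ rows, these two events concern disjoint parts of the Poisson process. With $w=T'ap^{m-1}\to z$,

$$e^{-o(K)}\le\binom{K'}me^{-mw}H_{K'-m}(T'p^m)\le\frac{H_{K'-m}(T'p^m)}{(1-e^{-w})^{K'-m}} .$$

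Here $\beta(K'-m)\to\kappa$ and $\beta T'p^m\to z$. This is the required lower bound for one choice of $(K,T)$ with the given limits. Since $H_K(T)$ decreases in $K$ and increases in $T$, applying it with slightly larger $\kappa$ and smaller $z$ gives the bound for every choice.

**Step 4: Phase II.** Let $x=x_*$ and $\kappa_0=\rho(e^\gamma-1)$. The point $(\kappa_0,\gamma)$ lies on the phase boundary, has $\gamma>\max\{z,1\}$, and has the same $x_*$. By Step 3 and a diagonal argument, there are $K_0,T_0$ with $(\beta K_0,\beta T_0)\to(\kappa_0,\gamma)$ for which $H_{K_0}(T_0)$ has exponent $F(\kappa_0,\gamma)$.

Consider the largest term of (14) at this point. By Step 1, its indices satisfy $\beta k\to x$ and $\beta j\to x$, and (16) must be tight:

$$\beta\log V_{T_0}(k,j)\to x\log(1-e^{-x}).$$

Fix $\zeta>0$, and apply (15) at intensity $T_0$, with $\beta m\to x+\zeta$ and $\beta T'\to\gamma+t$. At $t=0$, the exponent of the bound is $x\log(1-e^{-x})$, and its derivative in $t$ is

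$$-\frac{x+\zeta}\gamma+\omega+xe^{-x}=-\frac\zeta\gamma<0 .$$

So almost all of $V_{T_0}(k,j)$ comes from configurations with at most $(x+\zeta)/\beta$ columns. Reweight these configurations from $T_0$ to $T$, and let $\zeta\to0$. This gives

$$\liminf\beta\log V_T(k,j)\ge x\log\tau+(\gamma-z)\omega .$$

For the original $(\kappa,z)$ we have $b\le\sigma\le1$ on $[x,\kappa]$, so (17) applies. The single term $(k,j)$ now shows that the exponent of $H_K(T)$ is at least $\Gamma(x,x)=F(\kappa,z)$.

The remaining boundary points follow from Phase II, by monotonicity in $K$ and continuity of $F$. ∎

### Proof of Theorem III.2

Write $\kappa,\nu$ for the limits, and $H_{K,n}=\mathbb P(\operatorname{mat}\mathbf M=K)$. For every $T$,

$$R\le H_{K,n}\le H_K(T)\,n!\,e^TT^{-n}.$$

Lemma B.1 and Stirling's formula give $\limsup\beta\log H_{K,n}\le-I(\kappa,\nu)$. By (4), $R=e^{-\Theta(K)}$. Thus $I$ is finite, and it will be positive once the lower bound is proved.

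The function $z+F(\kappa,z)$ is the limit of $\beta\log\sum_mH_{K,m}T^m/m!$, so it is convex in $\log z$. By Lemma III.2, its derivative in $\log z$ inside the two phases is

$$\mu(z)=z+\kappa\rho(z)\quad\text{(Phase I)},\qquad\mu(z)=x_*+ze^{-x_*}+\sigma(x_*)\quad\text{(Phase II)}.$$

These expressions agree on the phase boundary. Hence $\mu$ is continuous and, by convexity, is the derivative everywhere. It tends to $\kappa$ as $z\to0$, and to infinity as $z\to\infty$.

If $\nu>\kappa$, choose $z$ with $\mu(z)=\nu$. This $z$ attains the supremum defining $I$. Chernoff bounds at nearby values of $z$ show that the sum over $m$ is concentrated on $\beta m=\nu+o(1)$. So there is a sequence $n'$ with

$$\beta n'\to\nu,\qquad\beta\log H_{K,n'}\to-I(\kappa,\nu).\tag{18}$$

Now let $\nu\ge\kappa$, and fix a small $\zeta>0$. Apply (18) at $(\kappa-2\zeta,\nu-\zeta)$, with $K_1=K-\lceil2\zeta/\beta\rceil$ rows. Monotonicity in the number of columns gives
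$$\liminf\beta\log H_{K_1,n}\ge-I(\kappa-2\zeta,\nu-\zeta).$$

Put $s=\lceil\zeta/\beta\rceil$. The bound in Lemma III.1 is then $e^{-\Omega(K\log K)}$, which is negligible compared with $H_{K_1,n}$. So a $K_1\times n$ matrix has rank at least $K_1-s$ with probability at least $H_{K_1,n}/2$. Take a union bound over sets of $K_1-s$ independent rows, and then add the missing rows using (3):

$$R_{K,n}\ge\frac{H_{K_1,n}}{2\binom{K_1}s}\prod_{i=1}^{K-K_1+s}(1-p^i)\ge H_{K_1,n}\,e^{-O(\zeta\log(1/\zeta))/\beta}.$$

Finally, $I(\kappa,\nu)+\nu\log\nu$ is a supremum of affine functions of $(\kappa,\nu)$, and it is finite for $\nu\ge\kappa>0$. By convexity,
$$\limsup_{\zeta\to0}I(\kappa-2\zeta,\nu-\zeta)\le I(\kappa,\nu).$$
Letting $\zeta\to0$ completes the proof. ∎

### Evaluation of $I(c,c)$

For $\kappa=\nu=c$ we have $\mu(z)\ge c$, so the supremum defining $I$ is the limit as $z\to0$. If $c\le1$, small $z$ lies in Phase I, and the limit is $c-c\log c$.

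If $c>1$, small $z$ lies in Phase II. There, at $x=x_*$,
$$F=c\log(cye^{-y}/\sigma)+(\gamma-z)\omega .$$
As $z\to0$, $x_*$ tends to the solution of $x+\sigma(x)=c$. Using $e^x\sigma=\gamma^2$ and $\gamma\omega=x-x\rho$, we obtain
$$I(c,c)=2c\log(\gamma/c)+\sigma+x\rho.$$
Dividing by $c$ gives Corollary IV.2. ∎

## References

[1] S. Brown, O. Johnson and A. Tassi, "Reliability of broadcast communications under sparse random linear network coding," *IEEE Trans. Veh. Technol.*, vol. 67, no. 5, pp. 4677–4682, 2018.

[2] A. Tassi, I. Chatzigeorgiou and D. E. Lucani, "Analysis and optimization of sparse random linear network coding for reliable multicast services," *IEEE Trans. Commun.*, vol. 64, no. 1, pp. 285–299, 2016.

[3] J. Blömer, R. Karp and E. Welzl, "The rank of sparse random matrices over finite fields," *Random Struct. Alg.*, vol. 10, no. 4, pp. 407–419, 1997.

[4] A. S. Khan and I. Chatzigeorgiou, "Improved bounds on the decoding failure probability of network coding over multi-source multi-relay networks," *IEEE Commun. Lett.*, vol. 20, no. 10, pp. 2035–2038, 2016.

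[5] P. Garrido, D. E. Lucani and R. Agüero, "Markov chain model for the decoding probability of sparse network coding," *IEEE Trans. Commun.*, vol. 65, no. 4, pp. 1675–1685, 2017.

[6] W. Chen, F. Lu and Y. Dong, "The decoding success probability of sparse random linear network coding for multicast," arXiv:2010.05555.

[7] W. Chen, F. Lu and Y. Dong, "Exact decoding probability of sparse random linear network coding for reliable multicast," arXiv:2108.11659.

[8] X. Li, W. H. Mow and F.-L. Tsang, "Rank distribution analysis for sparse random linear network coding," in *Proc. NetCod*, 2011.

[9] G. V. Balakin, "The distribution of the rank of random matrices over a finite field," *Theory Probab. Appl.*, vol. 13, no. 4, pp. 594–605, 1968.

[10] C. Cooper, "On the distribution of rank of a random matrix over a finite field," *Random Struct. Alg.*, vol. 17, pp. 197–212, 2000.

[11] J. Lee, "Sharp threshold for universality of cokernels of random matrices over finite fields," arXiv:2511.13070.

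[12] A. E. Litvak and K. E. Tikhomirov, "Singularity of sparse Bernoulli matrices," arXiv:2004.03131.

[13] V. Jain, A. Sah and M. Sawhney, "Sharp invertibility of random Bernoulli matrices," arXiv:2010.06553.

[14] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, "The rank of sparse random matrices," arXiv:1906.05757.

[15] M. Glasgow, M. Kwan, A. Sah and M. Sawhney, "The exact rank of sparse random graphs," arXiv:2303.05435.

[16] R. M. Karp and M. Sipser, "Maximum matchings in sparse random graphs," in *Proc. FOCS*, 1981, pp. 364–375.

[17] C. Bordenave, M. Lelarge and J. Salez, "Matchings on infinite graphs," *Probab. Theory Relat. Fields*, vol. 157, pp. 183–208, 2013.

[18] J. van den Berg and H. Kesten, "Inequalities with applications to percolation and reliability," *J. Appl. Probab.*, vol. 22, pp. 556–569, 1985.

[19] R. W. R. Darling and J. R. Norris, "Structure of large random hypergraphs," *Ann. Appl. Probab.*, vol. 15, pp. 125–152, 2005.

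[20] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, 1986.

[21] A. G. Konheim and B. Weiss, "An occupancy discipline and applications," *SIAM J. Appl. Math.*, vol. 14, pp. 1266–1274, 1966.

[22] J. Huang, "Invertibility of adjacency matrices for random $d$-regular graphs," *Duke Math. J.*, vol. 170, 2021.
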